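# TESTING THE EQUALITY OF DENSITIES WITH MISSING DATA AND AUXILIARY VARIABLES: MINIMAX SEPARATION RATES

Claude

*Autonomous unpublished manuscript*

## Summary

When responses are missing at random and the propensity scores are unknown, an apparent difference between two weighted density estimates may be bias left over by the weighting. We determine the smallest $L^2$ distance at which the two densities can reliably be told apart. The variables take values in cubes, and the difference of the densities is Hölder smooth. The propensity scores are $\alpha$-Hölder, and the conditional response densities are $\beta$-Hölder in the $d$ auxiliary variables. The unknown density of the auxiliary variables among complete cases is $\max(\alpha,\beta)$-Hölder and, like the propensity scores, bounded away from zero. The rate has four regimes and is exact up to constants, apart from a possible logarithm when $\alpha=d/4$. Unlike the rate for a mean, it is not determined by $\alpha+\beta$. Our optimal test estimates the directions in which bias can occur and applies its finest corrections only there. In one regime, no statistic of bounded order in the responses attains the rate in the usual mean–variance sense.

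*Key words:* higher-order influence function; Horvitz–Thompson estimator; minimax testing; missing at random; two-sample problem.

## 1. Introduction

Treatments in a clinical trial can change the spread or shape of a response distribution without changing its mean. Comparing densities reveals such effects, but the response is often incomplete. In the AIDS trial ACTG 175, for example, 37% of the final CD4 counts are missing. Dubnicka (2009) estimated their density by a Horvitz–Thompson kernel estimator with nonparametric propensity scores. That paper posed the testing of equality of densities as the next problem, and suggested comparing each group's estimate with a pooled one.

With complete data, a $\gamma$-smooth difference between densities in $p$ dimensions is detectable at distance $n^{-2\gamma/(4\gamma+p)}$, and a quadratic statistic is optimal (Ingster 1987; Arias-Castro, Pelletier & Saligrama 2018). With missing data, the observations in the two groups may have different distributions under the null hypothesis, so permuting group labels need not give a valid test. Moreover, the testing rate is faster than the estimation rate. A bias that is harmless in a density estimate can therefore invalidate a test.

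Related work mostly concerns counterfactual distributions. Kennedy, Balakrishnan & Wasserman (2023) estimate distances between counterfactual densities. Martinez-Taboada, Ramdas & Kennedy (2023) and Luedtke & Chung (2024) give tests that are valid when the nuisance functions are estimated sufficiently fast. Minimax rates under low nuisance smoothness are known for a mean (Robins *et al.* 2008, 2009, 2017) and for a conditional treatment effect at a point (Kennedy *et al.* 2024). We know of no earlier determination of the separation rate for equality of densities with unknown propensity scores.

Each of two independent groups provides $n$ independent observations $(x_i,r_i,r_iy_i)$. Here $x_i\in[0,1]^d$ has density $f$, the response $y_i\in[0,1]^p$ has conditional density $q(y\mid x)$, and $\Pr(r_i=1\mid x_i,y_i)=\pi(x_i)$. The response density is $g(y)=\int q(y\mid x)f(x)\,dx$. We write $w=f\pi$. All these functions are unknown and may differ between groups; group subscripts are shown only when needed.

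Let $\|\cdot\|_{C^s}$ be the Hölder norm of order $s$, based on derivatives of order below $s$, with $\|\cdot\|_{C^0}$ the supremum norm. Fix $\alpha,\gamma>0$, $\beta\ge0$ and $L\ge3$. In each group we assume:

- (a1) $\pi\ge1/L$ and $w\ge1/L$.
- (a2) $\|\pi\|_{C^\alpha}\le L$.
- (a3) $\|w\|_{C^{\max(\alpha,\beta)}}\le L$.
- (a4) $\sup_y\|q(y\mid\cdot)\|_{C^\beta}\le L$.

For $\beta\le\alpha$, condition (a3) amounts to $f$ being as smooth as $\pi$, as in Dubnicka (2009). Within this model, we test
$$H_0:\ g_1=g_2\qquad\text{against}\qquad H_1(\rho):\ \|g_1-g_2\|_2\ge\rho,\quad\|g_1-g_2\|_{C^\gamma}\le L.$$
Fix $\zeta\in(0,1)$. The separation rate $\rho_n$ is the infimum of those $\rho$ for which some test has worst-case type I and type II error probabilities summing to at most $\zeta$.

Define
$$\Phi_1=4+\frac p\gamma,\qquad \Phi_2=2+\frac d{\alpha+\beta},\qquad \Phi_3=\Phi_2+\frac p{2\gamma},\qquad \Phi_4=\frac{d+4\beta}{\alpha+\beta}+\frac p\gamma .$$
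Our main result is that under (a1)–(a4), apart from a possible logarithm when $\alpha=d/4$,
$$\rho_n\asymp n^{-2/\Phi},\qquad \Phi=\max\{\Phi_1,\ \Phi_2,\ \min(\Phi_3,\Phi_4)\}.\tag{1}$$
The term $\Phi_1$ gives the complete-data rate, and $\Phi_2$ gives the low-smoothness rate for a mean. The other two terms are new.

Throughout, $A=\alpha/d$, $B=\beta/d$ and $S=\max(A,B)$. Constants, including those in $\lesssim$ and $\asymp$, depend only on the fixed parameters of the problem.

## 2. Horvitz–Thompson-type tests

We use a fixed number of independent batches from each group, each of Poisson size with mean $n$. These can be drawn from a sample of size $Cn$, except with exponentially small probability. Replacing $n$ by $n/C$ changes only constants.

Let $\phi$ be a vector of at most $C_0J$ orthonormal functions on $[0,1]^p$, where $C_0$ is a constant. With $a=1/\pi$, the coefficient vector of $g$ is
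$$\theta=\int\phi g=\int a(x)u(x)\,dx,\qquad u(x)=w(x)\int\phi(y)q(y\mid x)\,dy.$$
If $a$ were known, $\theta$ could be estimated by $n^{-1}\sum_i r_ia(x_i)\phi(y_i)$. We estimate $a$ separately at each resolution.

For real $k\ge1$, partition $[0,1]^d$ into equal dyadic cubes, their number being the largest power of $2^d$ not exceeding $k$. Let $\Pi_k$ be the $L^2$ projection onto piecewise polynomials of degree at most $\lceil\max(\alpha,\beta)\rceil$ on this partition. Its kernel is $O(k)$ and vanishes unless both arguments lie in the same cube. Also,
$$\|F-\Pi_kF\|_\infty\lesssim k^{-s/d}\|F\|_{C^s}\qquad(0\le s\le\max(\alpha,\beta)).\tag{2}$$
Sums over $k$ run over the *levels* $1,2^d,4^d,\dots$. Put $\Delta_1=\Pi_1$ and $\Delta_k=\Pi_k-\Pi_{k/2^d}$ for the later levels.

The construction uses a finest resolution $K$ and a number $\lambda\in(0,1]$ such that
$$\|\Delta_ku\|_2\le C_0\lambda k^{-B}\quad(k\le K),\qquad\|u-\Pi_Ku\|_2\le C_0\lambda K^{-B}.\tag{3}$$
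Applying (2) to $wq(y\mid\cdot)$ and using Bessel's inequality shows that (3) holds with $\lambda=1$ if $C_0$ is large enough. Likewise, $|u(x)|\lesssim1$.

The estimator is
$$\hat\theta=\sum_{k\le K}P_k\,\frac1n\sum_i r_iW_k(x_i)\phi(y_i),\tag{4}$$
where the inner sum runs over one batch. The weight function $W_k$ estimates $\Delta_ka$, and $P_k$ is an orthogonal projection matrix. Both are computed from other batches. We compute (4) twice in each group, independently, and reject $H_0$ for large values of
$$T=(\hat\theta_1-\hat\theta_2)^{\mathrm T}(\hat\theta_1'-\hat\theta_2').\tag{5}$$

### 2.1. Estimating inverse propensity scores

We expand $a=f/w$ as a polynomial in $f$ and $w$ and estimate each product from independent batches. The truncation of these products follows an idea of Kerkyacharian & Picard (1996) and Robins *et al.* (2008, 2017).

From a pilot batch, form a histogram estimate of $w$ on $\asymp\sqrt n$ equal cubes, and let $\hat w$ be its maximum with $1/L$. Put $c_0=\min(\alpha,1)/(5d)$ and fix an integer $M$ with $c_0(M+1)\ge2(A+S)$.

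Take $M+1$ further batches. Let $\mu_0=n^{-1}\sum_i\delta_{x_i}$ in the first, and let $\mu_1,\dots,\mu_M$ be $n^{-1}\sum_ir_i\delta_{x_i}$ in the others. Their mean densities are $f,w,\dots,w$. For $n\le t\le n^2$ and $t^*=n^{2(A+S)/A}$, define
$$D_{l,0}=\Pi_n\mu_l,\quad D_{l,1}=(\Pi_{\sqrt{nt}}-\Pi_n)\mu_l,\quad D_{l,2}=(\Pi_t-\Pi_{\sqrt{nt}})\mu_l,\quad D_{l,3}=(\Pi_{t^*}-\Pi_t)\mu_l.$$
Let $\mathcal J_m$ consist of those $(j_0,\dots,j_m)\in\{0,1,2,3\}^{m+1}$ whose entries sum to at most 2 after one largest entry is deleted. Set
$$\hat a_t=\sum_{m=0}^M(-1)^m\binom{M+1}{m+1}\hat w^{-m-1}\sum_{j\in\mathcal J_m}\prod_{l=0}^mD_{l,j_l},\qquad W_k=\Delta_k\hat a_{t_k}.$$
The values $t_k$ are given in Section 2.3.

### 2.2. Estimating the directions of bias

For $k>n$, estimating the contribution of level $k$ to $\theta$ costs a variance of order $k/n^2$ in every direction. Most directions may not need this correction, because
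$$\Big(v^{\mathrm T}\!\int\Delta_ka\,\Delta_ku\Big)^2\le\|\Delta_ka\|_2^2\;v^{\mathrm T}\Gamma_kv,\qquad\Gamma_k=\int\Delta_ku\,(\Delta_ku)^{\mathrm T},\tag{6}$$
and $\Gamma_k$ has small trace. This matrix can be estimated from pairs of complete cases with nearby auxiliary values. Learning confounding directions from the responses is reminiscent of surrogate variable analysis (Leek & Storey 2007). The truncation below is in the spirit of Catoni (2012) and Mendelson & Zhivotovskiy (2020).

For $k>1$, the range of $\Delta_k$ has an orthonormal basis $\{e_{Q,l}\}$, with a bounded number of elements supported on each cube $Q$ of the preceding level. From two new batches compute
$$U_{Q,l}=n^{-1}\sum_ir_ie_{Q,l}(x_i)\phi(y_i)$$
and its independent copy $U'_{Q,l}$. Put
$$\xi_Q(v)=\sum_l(v^{\mathrm T}U_{Q,l})(v^{\mathrm T}U'_{Q,l}),\qquad G_k(v)=\sum_Q[\xi_Q(v)]_b,\qquad b=\frac{\sqrt{k/J}}n,$$
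where $[\,\cdot\,]_b$ denotes truncation to $[-b,b]$.

Let $\mathcal N$ be a $1/4$-net of the unit sphere with at most $9^{C_0J}$ points. Choose $\hat\Gamma_k$ to minimize $\max_{v\in\mathcal N}|v^{\mathrm T}\Gamma v-G_k(v)|$ over positive semidefinite $\Gamma$ with trace at most $C_0^2\lambda^2k^{-2B}$.

For $k\le K_0$, with $K_0$ defined below, take $P_k=I$. For $K_0<k\le K$, let $P_k$ project onto the eigenvectors of $\hat\Gamma_k$ with eigenvalues above $\lambda^2K^{-2B}k/K$. The trace constraint then gives
$$\operatorname{rank}P_k\lesssim(K/k)^{1+2B}.\tag{7}$$

### 2.3. Selection of resolutions

For a target accuracy $\epsilon$, set
$$K_0=\min(K,\ n^2\epsilon^2/\sqrt J),\qquad t_k=\max(n,\ Kk^{-\nu}),$$
where $\nu\in(0,1/2]$ satisfies $K\le nK_0^\nu$. To attain (1), we take
$$\epsilon=n^{-2/\Phi},\qquad J=\epsilon^{-p/\gamma},\qquad K=\max\{n,\epsilon^{-1/(A+B)}\},\qquad\lambda=1.\tag{8}$$
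We use $\nu=1/2$ if $\alpha\ne\beta$, and $\nu=(\Phi-4)/(2\Phi-4)$ if $\alpha=\beta$. The vector $\phi$ is an orthonormal basis of the piecewise polynomials of degree at most $\lceil\gamma\rceil$ on $\asymp J$ equal dyadic cubes.

## 3. Examples

The following table evaluates (1) for a univariate response, $\gamma=2$ and $d=10$.

| $\alpha$ | $\beta$ | Term determining $\Phi$ | $\rho_n$ |
|---|---|---|---|
| 4 | 0 | $\Phi_1=\Phi_2$ | $n^{-4/9}$ |
| 2 | 2 | $\Phi_3$ | $n^{-8/19}$ |
| 2 | 0 | $\Phi_2$ | $n^{-2/7}$ |
| 1.2 | 0.8 | $\Phi_4$ | $n^{-20/71}$ |
| 1 | 1 | $\Phi_3$ | $n^{-8/29}$ |

The first two rows have the same total smoothness $\alpha+\beta$, as do the last three. Smoothness of the propensity score can therefore be worth more than smoothness of the conditional density. In general,
$$\Phi_4<\Phi_3\iff\frac{\alpha-\beta}{\alpha+\beta}>\frac p{4\gamma},\qquad\qquad\Phi_4\le\Phi_2\iff\frac{\alpha-\beta}{\alpha+\beta}\ge\frac p{2\gamma}.$$

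The case closest to Dubnicka (2009) is $p=1$, $\gamma=2$, $\beta=0$. There,
$$\rho_n\asymp n^{-4/9}+n^{-2\alpha/(2\alpha+d)}.$$
The complete-data rate is attainable exactly when $\alpha\ge2d/5$. For comparison, the bandwidth conditions in that paper require smoothness above $d$.

## 4. Theoretical details

The upper bounds are proved in Appendix I and the lower bounds in Appendix II.

**Theorem 1.** *Under (a1)–(a4), for all large $n$,*
$$n^{-2/\Phi}\lesssim\rho_n\lesssim n^{-2/\Phi},$$
*except that the upper bound is multiplied by $\log n$ if both $\alpha=d/4$ and $\Phi=\Phi_1<\Phi_3$. The test (5) attains the upper bound. The lower bound holds even if the groups are known to share the same $f$ and the same $\pi$.*

Thus the rate is not improved by randomization, or by knowing that the missingness mechanism is the same in both groups.

The next result explains why the test uses a step such as that of Section 2.2. Say that a statistic has *order at most $D$* if it is a sum of square-integrable terms, each involving at most $D$ observed responses. Its dependence on all the $x_i$ and $r_i$ is unrestricted. The integrated squared distance between Horvitz–Thompson kernel estimates has order two, provided that the weights and bandwidths are computed from the $x_i$ and $r_i$. A U-statistic of order $D$ has order at most $D$.

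Say that a statistic $T$ *separates at distance $\rho$* if
$$\mathrm ET\le0\ \text{ and }\ \operatorname{var}T\le1\ \text{ throughout }H_0,\qquad\mathrm ET\ge1\ \text{ throughout }H_1(\rho).$$
This is the usual mean–variance criterion, after centring and scaling.

**Theorem 2.** *Assume (a1)–(a4) and $\Phi_4<\Phi_3$, and fix an integer $\ell\ge1$. For large $n$, a statistic of order at most $2\ell$ can separate at distance $\rho$ only if*
$$\rho\gtrsim n^{-2/\Phi^{(\ell)}},\qquad\Phi^{(\ell)}=\Phi_4+\frac{2(\Phi_3-\Phi_4)}{\ell+1}.$$

By this criterion, every statistic of order two loses a power of $n$ whenever $\Phi<\Phi_3$. When $\Phi=\Phi_4<\Phi_3$, every statistic of bounded order does.

Conditions (a1)–(a4) place no smoothness on $q$ as a function of $y$. Dubnicka (2009) does assume such smoothness, so we also consider the following condition, for some $0<\eta\le\gamma$:

- (b) $\sup_x\|q(\cdot\mid x)\|_{C^\eta}\le L$.

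For $\beta/(\alpha+\beta)\le s\le1$, put
$$j(s)=\min\Big(\frac{ps}\eta,\frac p\gamma\Big),\qquad\Psi(s)=\frac{(1-s)d}\alpha+\min\Big\{2+\frac{j(s)}2,\ 4s+j(s)\Big\}.$$

**Theorem 3.** *Impose (a1)–(a4) and (b) under both hypotheses, and let $\Phi^*=\max\{\Phi_1,\Phi_2,\max_s\Psi(s)\}$. For all large $n$,*
$$n^{-2/\Phi^*}\lesssim\rho_n\lesssim n^{-2/\Phi^*}(\log n)^2.$$

For example, if $\alpha=\beta=\eta=\gamma$, then $\Phi^*=\max\{4+p/\gamma,\ 2+(2d+p)/(4\gamma)\}$. The complete-data exponent then holds exactly when $d\le4\gamma+3p/2$. For a univariate response and smoothness two, this allows up to nine auxiliary variables.

## 5. Discussion

Pairwise tests extend the upper bounds to any fixed number of groups. They also apply to the two counterfactual densities in an unconfounded observational study, if each treatment level satisfies our conditions. One splits the sample in half and regards the treated units in one half, and the controls in the other, as the complete cases.

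The test is a theoretical construction. It uses the smoothness constants, and the net in Section 2.2 has size exponential in $J$. Theorem 2 concerns mean–variance separation and does not cover every way of calibrating a statistic of bounded order. We have not determined the rate without (a3). Results for other problems indicate that a rough covariate density can change minimax rates (Aronow & Lopatto 2026; Hou & Li 2026).

## Appendix I: Results for the Horvitz–Thompson-type test

The pilot histogram has bias $O(n^{-\min(\alpha,1)/(2d)})$. By Bernstein's inequality, its uniform stochastic error is $O_p(n^{-1/4}\log n)$. Hence $\|\hat w-w\|_\infty\le n^{-c_0}$ with probability tending to one, uniformly over the model. We condition on the pilots and assume this bound throughout.

**Lemma 1.** *For $n\le t\le n^2$ and $F\in L^2$,*
$$\|\mathrm E\hat a_t-a\|_\infty\lesssim t^{-(A+S)},\qquad\operatorname{var}\int F\hat a_t\lesssim\frac t{n^2}\|F\|_2^2.$$

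*Proof.* We have
$$a-\sum_{m=0}^M(-1)^m\binom{M+1}{m+1}\frac{fw^m}{\hat w^{m+1}}=a\Big(1-\frac w{\hat w}\Big)^{M+1}=O(n^{-2(A+S)}).$$
By independence and (2), the sum of $\mathrm E\prod_lD_{l,j_l}$ over all $j\in\{0,1,2,3\}^{m+1}$ is $fw^m+O(n^{-2(A+S)})$. Both errors are $O(t^{-(A+S)})$, so it remains to bound the omitted terms.

Put $A_0=A$ and $A_l=S$ for $l\ge1$. Since $n\ge\sqrt t$, (2) gives
$$\|\mathrm ED_{l,j}\|_\infty\lesssim t^{-A_lh_j},\qquad(h_0,h_1,h_2,h_3)=(0,\tfrac12,\tfrac34,1).$$
An index vector outside $\mathcal J_m$, sorted in decreasing order, has leading entries at least $(3,3)$, $(2,2,1)$ or $(1,1,1,1)$. In each case $\sum_lh_{j_l}\ge2$. Therefore
$$\sum_lA_lh_{j_l}\ge2S-(S-A)h_{j_0}\ge A+S,$$
which proves the bias bound.

For the variance, fix $j\in\mathcal J_m$. Relabel its factors as $D_0,\dots,D_m$, with one of largest index first. Then
$$\prod_lD_l-\prod_l\mathrm ED_l=\sum_i\Big(\prod_{l<i}\mathrm ED_l\Big)(D_i-\mathrm ED_i)\prod_{l>i}D_l.$$
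Each $D_i$ is an orthogonal projection of a Poisson empirical measure with bounded mean density. Thus $\operatorname{var}\int HD_i\lesssim\|H\|_2^2/n$ for any fixed $H$. For $j\le2$, the kernel bound gives $\mathrm ED_{l,j}(x)^2\lesssim(t/n)^{j/2}$.

Integrate the $i$th summand against $F\hat w^{-m-1}$ and condition on the later factors. Its second moment is at most a constant times
$$\frac1n\int F^2\prod_{l>i}\mathrm ED_l^2\lesssim\frac1n\cdot\frac tn\,\|F\|_2^2,$$
because the indices of those factors sum to at most 2. The number of terms is bounded. ∎

**Lemma 2.** *Under (3), for levels $n\le k\le K$, we have $\mathrm E\|\hat\Gamma_k-\Gamma_k\|_{\rm op}\lesssim\sqrt{Jk}/n$.*

*Proof.* Fix a unit vector $v$. The variables $\xi_Q(v)$ are independent because the batches are Poisson, and their means sum to $v^{\mathrm T}\Gamma_kv$. Since $w$, $q$ and $|u|$ are bounded,
$$\mathrm E(v^{\mathrm T}U_{Q,l})^2\lesssim n^{-1}+k^{-1},\qquad\text{so}\qquad\sum_Q\mathrm E\xi_Q(v)^2\lesssim k/n^2.$$
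The inequality $\exp([z]_1)\le1+z+z^2$ holds for all real $z$. It gives
$$\mathrm E\exp[\pm\{G_k(v)-v^{\mathrm T}\Gamma_kv\}/b]\le\exp\Big\{b^{-2}\sum_Q\mathrm E\xi_Q(v)^2\Big\}\le e^{CJ}.$$
Summing over the net and using Jensen's inequality,
$$\mathrm E\max_{v\in\mathcal N}|G_k(v)-v^{\mathrm T}\Gamma_kv|\lesssim bJ=\sqrt{Jk}/n.$$
By (3), $\Gamma_k$ is feasible in the minimization defining $\hat\Gamma_k$. The operator norm of a symmetric matrix is at most twice its largest absolute quadratic form on $\mathcal N$. Hence $\|\hat\Gamma_k-\Gamma_k\|_{\rm op}$ is at most four times the maximum above. ∎

For a random vector $Z$, define
$$\|Z\|_*^2=\|\mathrm EZZ^{\mathrm T}\|_{\rm F}=\sup\{\mathrm EZ^{\mathrm T}HZ:\ H\succeq0,\ \|H\|_{\rm F}\le1\},$$
where $\|\cdot\|_{\rm F}$ is the Frobenius norm. As a supremum of seminorms, $\|\cdot\|_*$ satisfies the triangle inequality. Also, $\|Z\|_*^2\le\mathrm E|Z|^2$.

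**Lemma 3.** *Let $\epsilon\in(0,1]$ and $J\ge1$. Assume (3) and*
$$n\le K\le n^2\epsilon^2,\qquad\sqrt J\le n\epsilon^2,\qquad\lambda K^{-A-B}\le\epsilon.\tag{9}$$
*Assume also that*
$$\sqrt JK\le n^2\epsilon^2,\qquad\text{or else}\qquad A+B<\tfrac12\ \text{ and }\ JK\le n^2\lambda^4K^{-4B}.\tag{10}$$
*Then $\nu=1/2$ satisfies $K\le nK_0^\nu$. For any fixed $\nu\in(0,1/2]$ satisfying this inequality,*
$$\|\hat\theta-\theta\|_*\lesssim\epsilon+\epsilon\log n\;1\{A=B,\ \nu=\tfrac12\}+\frac{J^{1/4}\log n}{\sqrt n}\,1\{A=\tfrac14,\ K_0<K\}.$$
*In particular, $\|\hat\theta-\theta\|_*\lesssim\epsilon\log n$.*

*Proof.* By (9), $K_0\ge n$. If $K_0=K$, then $K^2\le n^2K_0$. Otherwise the second alternative in (10) holds, so $K^2\sqrt J\le(JK)K\le n^4\epsilon^2$, and again $K^2\le n^2K_0$. This proves the first claim. Note also that $t_k=n$ for $k>K_0$.

Put $N_k=n^{-1}\sum_ir_iW_k(x_i)\phi(y_i)-\int W_ku$. By orthogonality,
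$$\begin{aligned}\hat\theta-\theta={}&\sum_kP_kN_k+\sum_kP_k\int(W_k-\mathrm EW_k)\Delta_ku+\sum_kP_k\int(\mathrm EW_k-\Delta_ka)\Delta_ku\\&-\sum_k(I-P_k)\int\Delta_ka\,\Delta_ku-\int(a-\Pi_Ka)(u-\Pi_Ku).\end{aligned}$$
The last term has length $O(\lambda K^{-A-B})=O(\epsilon)$. We bound the four sums in turn.

*Step 1. Noise in the responses.* Given $W_k$ and $P_k$, the vector $N_k$ is centred, with covariance at most $C\|W_k\|_2^2I/n$. Apply Lemma 1 to an orthonormal basis of the range of $\Delta_k$. Since $t_k^{-(A+S)}\le n^{-2A}\le k^{-A}$, this gives
$$\mathrm E\|W_k\|_2^2\lesssim k^{-2A}+kt_k/n^2.$$
If $R_k$ is a deterministic bound on the rank of $P_k$, it follows that
$$\|P_kN_k\|_*^2\lesssim\sqrt{R_k}\,(k^{-2A}/n+kt_k/n^3).$$
For $k\le K_0$, use $R_k\lesssim J$ and $kt_k\le kn+Kk^{1-\nu}$. Summing the geometric series gives
$$\sum_{k\le K_0}\|P_kN_k\|_*\lesssim J^{1/4}(n^{-1/2}+\sqrt{K_0}/n)\lesssim\epsilon.$$
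If there are levels $k>K_0$, then $B<1/2$. For these, (7) gives $\|P_kN_k\|_*\lesssim(\sqrt K/n)(k/K)^{(1-2B)/4}$, and the sum is again $O(\epsilon)$.

*Step 2. Noise in the weights.* Condition on the projections, which are independent of the weights. The levels with $t_k=n$ together contribute $\int(\hat a_n-\mathrm E\hat a_n)F$, where $F$ is the sum of $P_k\Delta_ku$ over those levels. Since $\|F\|_2\le\|u\|_2\lesssim1$, Lemma 1 applied coordinatewise bounds the root mean square of this contribution by $Cn^{-1/2}\lesssim\epsilon$. Each other level contributes $O(\sqrt Kk^{-\nu/2}/n)$, and these terms sum to $O(\epsilon)$.

*Step 3. Bias in the weights.* By Lemma 1 and (3), the third sum has length at most a constant times
$$\lambda K^{-(A+S)}\sum_{k\le K}k^{\nu(A+S)-B}.$$
If $A>B$, the exponent in the sum is at most $A-B$, and the expression is $O(\lambda K^{-A-B})$. If $A<B$, or if $A=B$ and $\nu<1/2$, the exponent is negative and the same bound holds. The remaining case gives an extra factor $\log n$.

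*Step 4. Discarded directions.* This sum is present only if $K_0<K$, so the second alternative in (10) holds. By (6), the definition of $P_k$ and Lemma 2,
$$\mathrm E\Big|(I-P_k)\int\Delta_ka\,\Delta_ku\Big|^2\lesssim k^{-2A}\Big(\lambda^2K^{-2B}\frac kK+\frac{\sqrt{Jk}}n\Big).$$
As $A<1/2$, the square roots of the first terms sum to $O(\lambda K^{-A-B})$. Those of the second terms sum to
$$J^{1/4}n^{-1/2}\sum_{K_0<k\le K}k^{1/4-A}.$$
If $A<1/4$, this is $O\{K^{-A}(JK/n^2)^{1/4}\}=O(\lambda K^{-A-B})$ by (10). If $A>1/4$, it is $O(J^{1/4}n^{-1/2})=O(\epsilon)$. If $A=1/4$, it gives the last term in the lemma. ∎

*Upper bound in Theorem 1.* With the choices (8), we have $n^2=\epsilon^{-\Phi}$, and (9) follows from $\Phi\ge\max(\Phi_1,\Phi_2)$. If $K=n$, the first alternative in (10) holds. If $K>n$, then $\epsilon^{-1/(A+B)}>n\ge\epsilon^{-2}$, so $A+B<1/2$. The two alternatives then read $\Phi\ge\Phi_3$ and $\Phi\ge\Phi_4$, and one of them holds.

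If $\alpha=\beta$, then $\Phi_3<\Phi_4$, so $K_0=K$. As $K\le n^{2-4/\Phi}$, the value $\nu<1/2$ chosen in Section 2.3 satisfies $K^{1-\nu}\le n$. Finally, $J^{1/4}n^{-1/2}=\epsilon^{1+(\Phi-\Phi_1)/4}$, and $K_0<K$ requires $\Phi<\Phi_3$. Lemma 3 therefore gives $\|\hat\theta-\theta\|_*\lesssim\bar\epsilon$, where $\bar\epsilon=\epsilon\log n$ in the exceptional case and $\bar\epsilon=\epsilon$ otherwise.

Write the two factors of (5) as $\Theta+Z$ and $\Theta+Z'$, where $\Theta=\theta_1-\theta_2$. We have $\mathrm E(\Theta^{\mathrm T}Z)^2\le|\Theta|^2\|Z\|_*^2$ and, by independence,
$$\mathrm E(Z^{\mathrm T}Z')^2=\operatorname{tr}(\mathrm EZZ^{\mathrm T}\,\mathrm EZ'Z'^{\mathrm T})\le\|Z\|_*^2\|Z'\|_*^2.$$
Consequently,
$$\mathrm E(T-|\Theta|^2)^2\lesssim\bar\epsilon^2|\Theta|^2+\bar\epsilon^4.\tag{11}$$
Under $H_0$, $\Theta=0$. Under $H_1(\rho)$, polynomial approximation gives $|\Theta|\ge\rho-CJ^{-\gamma/p}=\rho-C\epsilon$.

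Reject when $T>C_1\bar\epsilon^2$. Choose $C_1$ large, and then take $\rho=C_2\bar\epsilon$ with $C_2$ large. By (11) and Chebyshev's inequality, both error probabilities are at most $\zeta/3$. Failure of the pilot bounds, or of the sample to supply the batches, adds $o(1)$. ∎

*Upper bound in Theorem 3.* Put $\epsilon=n^{-2/\Phi^*}$. Split the piecewise polynomial space in $y$, at resolution $\epsilon^{-p/\gamma}$, into its $O(\log n)$ orthogonal dyadic levels. Consider a level of dimension $\asymp J$, where $J=\epsilon^{-j}$ and $0\le j\le p/\gamma$. By (b), its vector $u$ satisfies $|u(x)|\lesssim\epsilon^{j\eta/p}$. Set
$$s=\max\Big(\frac\beta{\alpha+\beta},\frac{j\eta}p\Big),\qquad K=\max\{n,\epsilon^{-(1-s)/A}\},\qquad\lambda=\min(1,\epsilon^sK^B).$$
Then $s\le1$ and $j\le j(s)$.

If $\lambda=1$, condition (3) holds as before. If $\lambda<1$, then necessarily $s=j\eta/p$, and (3) follows from $\|u\|_2\lesssim\epsilon^s=\lambda K^{-B}$.

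Condition (9) holds because $(1-s)/A\le1/(A+B)$, $\Phi^*\ge\max(\Phi_1,\Phi_2)$ and $\epsilon^sK^{-A}\le\epsilon$. If $K=n$, then (10) follows from (9). If $K>n$, then $A+B<1/2$ and $\lambda K^{-B}=\epsilon^s$. The alternatives in (10) become
$$\Phi^*\ge(1-s)/A+2+j/2\qquad\text{and}\qquad\Phi^*\ge(1-s)/A+4s+j.$$
One of them holds because $\Phi^*\ge\Psi(s)$.

Apply Lemma 3 with $\nu=1/2$ to each level in $y$, using the same batches, and concatenate the estimates. The triangle inequality gives $\|\hat\theta-\theta\|_*\lesssim\epsilon(\log n)^2$. The argument based on (11) completes the proof. ∎

## Appendix II: Lower bounds

The paired perturbations below follow Robins *et al.* (2009), and the random signs in $y$ follow Ingster (1987). Step 3 resembles second-moment calculations for spiked matrices (Perry *et al.* 2018). Step 4 uses the low-degree likelihood ratio method described by Kunisky, Wein & Bandeira (2019).

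We may give each group a Poisson sample of mean size $2n$, since it contains $n$ observations with probability tending to one. For Theorems 1 and 3, it suffices to find priors on $H_0$ and $H_1(\rho)$ whose data distributions are within a sufficiently small constant in total variation. Throughout, $c>0$ is a small constant, and other constants do not depend on it.

Partition $[0,1]^d$ into an even number $k$ of equal cubes, and $[0,1]^p$ into $J$ equal cubes. In each space fix a smooth function supported inside the unit cube, with integral zero and $L^2$ norm one. Rescale its argument to obtain functions $\psi_Q(x)$ and $\chi_j(y)$ on the small cubes, so that $\int\psi_Q^2=1/k$ and $\int\chi_j^2=1/J$.

Let $\sigma_Q$ and $\omega_j$ be independent uniform signs, and put $v_\omega=\sum_j\omega_j\chi_j$. For an independent copy $\omega'$, write
$$R=\int v_\omega v_{\omega'}=J^{-1}\sum_j\omega_j\omega_j'.$$

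*Step 1. The term $\Phi_1$.* Take $f=1$ and $\pi=1/2$ in both groups, and $q_2=1$. Compare $q_1=1$ with $q_1=1+c\epsilon v_\omega$, where $\epsilon=n^{-2/\Phi_1}$ and $J\asymp\epsilon^{-p/\gamma}$. The latter distributions lie in $H_1(c\epsilon)$ and satisfy (b). The mixture likelihood ratio has second moment
$$\mathrm E\exp(nc^2\epsilon^2R)\le\exp\{n^2c^4\epsilon^4/(2J)\}\le e^{Cc^4}.$$
This is close to one, so $\rho_n\gtrsim n^{-2/\Phi_1}$.

For the remaining steps, take in both groups
$$w=\tfrac12,\qquad f=1+\delta_1\sum_Q\sigma_Q\psi_Q,\qquad\pi=\frac1{2f}.$$
For a fixed vector $\tau$, let
$$q_2=1,\qquad q_1(y\mid x)=1+\delta_2v_\omega(y)\sum_Q\tau_Q\sigma_Q\psi_Q(x).$$
Then $g_1-g_2=\delta_1\delta_2v_\omega\,k^{-1}\sum_Q\tau_Q$. Averaging over $(\sigma,\omega)$ gives three data distributions:

- $\mathbb P_1$, with $\tau\equiv1$, for which $\|g_1-g_2\|_2=\delta_1\delta_2$;
- $\mathbb P_0$, with $\tau\equiv0$, for which $g_1=g_2$;
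- $\mathbb P_\pm$, with half of the $\tau_Q$ equal to $1$ and half to $-1$, for which again $g_1=g_2$.

Conditions (a1)–(a4) and the bound on $\|g_1-g_2\|_{C^\gamma}$ hold if
$$\delta_1k^A\lesssim c,\qquad\delta_2k^B\lesssim c,\qquad\delta_1\delta_2J^{\gamma/p}\lesssim c.\tag{12}$$
Condition (b) holds if also $\delta_2J^{\eta/p}\lesssim c$.

The complete cases in group 2 carry no information. Those in group 1 form a Poisson process with intensity $nq_1(y\mid x)$. Within $Q$, the incomplete cases in each group have intensity $n(1+2\delta_1\sigma_Q\psi_Q)$.

Let $U_+$ and $U_-$ be the joint densities of the incomplete cases in $Q$ under the two values of $\sigma_Q$. Given these cases, $\sigma_Q$ has mean $m_Q=(U_+-U_-)/(U_++U_-)$, and the $m_Q$ are independent. The squared Hellinger distance between Poisson laws is at most that between their intensities. Hence
$$\kappa:=\mathrm Em_Q^2=\int\frac{(U_+-U_-)^2}{2(U_++U_-)}\le\int(\sqrt{U_+}-\sqrt{U_-})^2\lesssim\frac{n\delta_1^2}k.\tag{13}$$
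Put
$$z=\frac{n\delta_2^2}k,\qquad\Lambda_1=\frac{k\kappa z}{\sqrt J}\lesssim\frac{n^2\delta_1^2\delta_2^2}{k\sqrt J},\qquad\Lambda_2=\frac{kz^2}J=\frac{n^2\delta_2^4}{kJ}.$$
Let $V^\omega_{Q,\pm}$ be the likelihood ratio, relative to $q_1=1$, of the group 1 complete cases in $Q$ when $\tau_Q\sigma_Q=\pm1$.

*Step 2. The term $\Phi_2$.* Take $J=1$ and fix $\omega=1$. Then $\mathbb P_1$ and $\mathbb P_\pm$ are products over cubes. In a cube where they differ, their densities are $(U_+V_++U_-V_-)/2$ and $(U_+V_-+U_-V_+)/2$. The squared Hellinger distance is at most the integral of their squared difference divided by their sum. This integral equals
$$\frac12\int\frac{(U_+-U_-)^2}{U_++U_-}\int\frac{(V_+-V_-)^2}{V_++V_-}\lesssim\kappa z,$$
by the argument for (13). The total over cubes is $O(\Lambda_1)$.

Choose $\epsilon=n^{-2/\Phi_2}$, $k\asymp\epsilon^{-1/(A+B)}$, $\delta_1=ck^{-A}$ and $\delta_2=ck^{-B}$. Then (12) and (b) hold, and $\Lambda_1\lesssim c^4$. Thus $\rho_n\gtrsim n^{-2/\Phi_2}$.

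*Step 3. The terms $\min(\Phi_3,\Phi_4)$ and $\Psi$.* With $\omega$ random again,
$$\frac{d\mathbb P_1}{d\mathbb P_0}=\mathrm E_\omega\prod_Q\Big(\frac{1+m_Q}2V^\omega_{Q,+}+\frac{1-m_Q}2V^\omega_{Q,-}\Big).$$
Under $\mathbb P_0$, the $m_Q$ are independent of the complete cases, and $\mathrm E_0V^\omega_{Q,e}V^{\omega'}_{Q,e'}=\exp(ee'zR)$ for signs $e,e'$. Therefore
$$\mathrm E_0\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2=\mathrm E\{\cosh(zR)+\kappa\sinh(zR)\}^k\le\mathrm E\exp\big(\tfrac12\Lambda_2JR^2+\Lambda_1\sqrt J|R|\big).$$
Since $\mathrm E\exp(JR^2/4)\le\sqrt2$, the right side tends to one as $\Lambda_1,\Lambda_2\to0$, uniformly in $J$.

For $\beta/(\alpha+\beta)\le s\le1$ and $0\le j\le p/\gamma$, choose
$$\delta_1=c\epsilon^{1-s},\qquad\delta_2=c\epsilon^s,\qquad k\asymp\epsilon^{-(1-s)/A},\qquad J\asymp\epsilon^{-j}.\tag{14}$$
Then (12) holds, the separation is $c^2\epsilon$, and
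$$\Lambda_1\lesssim c^4n^2\epsilon^{(1-s)/A+2+j/2},\qquad\Lambda_2\lesssim c^4n^2\epsilon^{(1-s)/A+4s+j}.\tag{15}$$

For $s=\beta/(\alpha+\beta)$ and $j=p/\gamma$, the two exponents are $\Phi_3$ and $\Phi_4$. Taking $\epsilon=n^{-2/\min(\Phi_3,\Phi_4)}$ makes both bounds $O(c^4)$. With Steps 1 and 2, this proves the lower bound in Theorem 1. In every construction the groups share $f$ and $\pi$.

For general $s$ and $j=j(s)$, condition (b) also holds. Taking $\epsilon=n^{-2/\Psi(s)}$ completes the lower bound in Theorem 3. ∎

*Step 4. Proof of Theorem 2.* Use (14) with $s=\beta/(\alpha+\beta)$, $j=p/\gamma$ and $\epsilon=n^{-2/\Phi^{(\ell)}}$. Suppose that $T$ has order at most $2\ell$ and separates at distance $c^2\epsilon$. Evaluate it on the first $n$ observations of each Poisson sample, and set it to zero if there are too few.

Let $\mathcal X$ comprise all the data except the responses in group 1. Its law is the same under all three mixtures. Under $\mathbb P_0$, the remaining responses are independent and uniform given $\mathcal X$. For large $n$, separation implies
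$$\mathrm E_1T-\mathrm E_\pm T\ge\tfrac12,\qquad\mathrm E_0\operatorname{var}_0(T\mid\mathcal X)\le1.\tag{16}$$

For a set $I$ of complete cases in group 1, let $O(I)$ be the set of cubes containing an odd number of them. Write $\psi=\sum_Q\psi_Q$. For $\tau\in\{-1,1\}^k$, the conditional density of the responses given $\mathcal X$ is
$$L_\tau=\sum_I\ \prod_{i\in I}\delta_2\psi(x_i)\prod_{Q\in O(I)}\tau_Qm_Q\ \ \mathrm E_\omega\prod_{i\in I}v_\omega(y_i).$$
Because $\int v_\omega=0$, the summands are conditionally orthogonal under $\mathbb P_0$, and those with $|I|>2\ell$ are orthogonal to $T$. The last factor has squared norm $\mathrm ER^{|I|}$. This vanishes for odd $|I|$ and is $O(J^{-|I|/2})$ for even $|I|\le2\ell$.

Let $H$ be the part of $L_1-L_\pm$ with $|I|\le2\ell$. All terms with $O(I)=\varnothing$ cancel, including the constant term. By (16) and the Cauchy–Schwarz inequality,
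$$\mathrm E_0H^2\ge\tfrac14.\tag{17}$$

Now sum $\prod_{i\in I}\delta_2^2\psi(x_i)^2$ over the sets $I$ having $l_Q$ members in each cube $Q$. By the Poisson factorial moment formula, the expectation is $\prod_Qz^{l_Q}/l_Q!$. Each cube with odd $l_Q$ contributes a further independent factor $m_Q^2$, of mean $\kappa$.

The resulting terms are those of the power series $(\cosh z+\kappa\sinh z)^k$. As a series in $z$ and $\kappa$, it is dominated coefficientwise by $\exp(kz^2+k\kappa z)$. Only terms of even degree at most $2\ell$ in $z$, and of positive degree in $\kappa$, contribute to $\mathrm E_0H^2$. Hence
$$\mathrm E_0H^2\lesssim\sum_{i\ge1,\ h\ge0,\ i+h\le\ell}\Lambda_1^{2i}\Lambda_2^h.$$

By (15), $\Lambda_1\lesssim c^4\epsilon^{\Phi_3-\Phi^{(\ell)}}$ and $\Lambda_2\lesssim c^4\epsilon^{\Phi_4-\Phi^{(\ell)}}$. Since $\Phi_4\le\Phi^{(\ell)}\le\Phi_3$, the power of $\epsilon$ in each summand is at least
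$$2(\Phi_3-\Phi^{(\ell)})+(\ell-1)(\Phi_4-\Phi^{(\ell)})=0.$$
Thus $\mathrm E_0H^2\lesssim c^8$, which contradicts (17) for small $c$. ∎
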